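# Contrastive Learning Separates Identical Domains: A Sharp Bound on the Residual Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive losses are used for Domain Adaptation on the grounds that minimizing them reduces the class-wise Maximum Mean Discrepancy (CMMD) between domains. We ask how much CMMD is left at the exact minimum when the domains are copies of each other but the classes may overlap. For almost every finite learning problem, the optimal unit-norm encoder merges the domains at high temperature and separates them at low temperature. We also determine the worst case. For two domains, temperature $\tau$ and sufficiently large embedding dimension, every minimizer satisfies $\mathrm{CMMD}^2\le\gamma_2\tau$ with $\gamma_2=0.5649\ldots$, and this constant is optimal. We find the optimal constant for any number of domains. The bound extends to arbitrary data and approximate minimizers, with an error term that does not depend on the data.

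## 1. Introduction

A medical image can be rendered in several styles, for instance with or without a contrast look-up table. A good representation should ignore this choice. Quintana et al. (2025) argue that Contrastive Learning achieves this. They expand the NT-Xent and Supervised Contrastive losses at high temperature, find the squared CMMD among the terms, and conclude that minimizing the loss brings the domains together. In their mammography experiments the CMMD decreases but stays positive.

Would perfect optimization on unlimited data remove what remains? We study the most favorable case: the style is independent of the content and the label, and it is redrawn for each member of a positive pair. Encoding the style then gives no information about which pairs are positive. The only difficulty we allow is that the same content may occur under different labels, as when a cancer leaves no visible sign.

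The answer is no. The global minimizer itself typically encodes the style, and the largest discrepancy it can leave has a closed form.

### 1.1. Related work

**Optimal contrastive representations.** When labels are a function of the input and the dimension is large enough, the optimal encoder maps each class to a point, so the CMMD vanishes. Graf et al. (2021) proved this for balanced classes. Behnia and Thrampoulidis (2024), Nguyen et al. (2026) and Vock et al. (2026) treat imbalanced classes. We borrow from these three works the use of convexity in the Gram matrix together with symmetry. Vock et al. also show that the geometry of continuous labels may not fit on the sphere. Lee et al. (2025) prevent class collapse by adding a self-supervised term, and describe the optimum by simplices attached to the vertices of a simplex. A similar shape appears below, although no term of our loss rewards a shared style.

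**Invariance to style.** Von Kügelgen et al. (2021) prove that alignment and entropy maximization discard style when both views have the same content. Zhao et al. (2026) show that the population contrastive loss rejects small isotropic per-view noise around a nearly uniform shared code. Shen et al. (2022) find that contrastive pre-training keeps domains apart, in a setting where positive pairs tend to share their domain. Here positive pairs may differ in content, and their domains are independent. To our knowledge, the discrepancy of the minimizers has not been determined in this case.

**Neighbor embeddings.** Our low-temperature limit is a form of Stochastic Neighbor Embedding (Hinton and Roweis, 2002). A link between spherical embeddings and doubly stochastic affinities was observed by Lu et al. (2016). A related condition appears in Appendix D.

### 1.2. Main contributions

- We prove that minimizers satisfy $\mathrm{CMMD}^2\le\gamma_D\tau$ for $D$ domains, with an explicit and optimal constant $\gamma_D$.
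- We extend this bound to arbitrary data, any embedding dimension and approximate minimizers, with an error that is uniform over all learning problems.
- We show that, for almost every finite problem, the CMMD of the minimizer is zero at high temperature and positive at low temperature.
- We identify the unit-norm constraint as the cause, and solve a two-class example exactly.

## 2. Contrastive Learning and residual discrepancy

A *task* is a joint law $\pi$ of a content $U\in\mathcal U$ and a label $Y$, on standard Borel spaces. An instance is a pair $X=(U,d)$, where the domain $d$ is uniform on $\{1,\dots,D\}$, $D\ge2$, and independent of $(U,Y)$. An *encoder* is a measurable map $\phi$ from instances to the unit sphere of $\mathbb R^m$. We write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\beta=1/\tau$.

A task is *finite* if $\mathcal U$ has $N<\infty$ elements, each with probability $p_u>0$. In that case we set
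$$Q_{uv}=\mathbb E_Y\big[\pi(u\mid Y)\,\pi(v\mid Y)\big].$$
The matrix $Q$ is symmetric and entrywise nonnegative, with row sums $p_u$.

### 2.1. Loss and dissimilarity measure

**Definition 2.1 (Contrastive loss).** Let $X,X'$ be independent instances. Let $(X,X^+)$ be a positive pair, that is, two instances drawn independently given a common label. Then
$$\mathcal L(\phi)=\mathbb E_X\log\mathbb E_{X'}\,e^{\beta k(X,X')}-\beta\,\mathbb E\,k(X,X^+).$$

Up to an additive constant, this is the large-batch limit of both standard losses (Wang and Isola, 2020; Quintana et al., 2025, Lemma E.3). For the Supervised Contrastive loss, $Y$ is the class. For NT-Xent, $Y$ is the source image and $X$ is an augmented view of it.

**Definition 2.2 (CMMD).** With $\mu_{y,d}=\mathbb E[\phi(U,d)\mid Y=y]$,
$$\mathrm{CMMD}^2(\phi)=\frac1{D(D-1)}\sum_{d\ne d'}\mathbb E_Y\|\mu_{Y,d}-\mu_{Y,d'}\|^2 .$$

For $D=2$ this is the quantity studied by Quintana et al. Replacing $Y$ by a function of $Y$ can only decrease it, by Jensen's inequality. Our upper bounds for NT-Xent therefore also hold when the CMMD is computed over semantic classes.

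### 2.2. The largest residual discrepancy

We first describe the minimizers (proof in Appendix A).

**Lemma 2.3.** *Consider a finite task and $m\ge DN$. All minimizers of $\mathcal L$ have the same Gram matrix. For $u\ne v$, the similarity $k((u,d),(v,d'))$ does not depend on $d,d'$. There are numbers $s_u\ge0$ such that $k((u,d),(u,d'))=1-\tau s_u$ for $d\ne d'$, and*
$$\mathrm{CMMD}^2=2\tau\sum_uQ_{uu}s_u. \tag{1}$$

We call a content *split* if $s_u>0$. The main result limits how much splitting can be optimal (proof in Appendix B). Define
$$\gamma_D=\max_{s\ge0}\ \frac{2Ds}{3e^s+D-3}.$$

**Theorem 2.4.**

1. *For every finite task, every $\tau>0$ and every $m\ge DN$, each minimizer of $\mathcal L$ satisfies*
$$\mathrm{CMMD}^2\le\gamma_D\,\tau .$$
2. *For every $\gamma<\gamma_D$ there are a finite task with finitely many labels and a $\tau_0>0$ such that, for all $\tau\le\tau_0$ and $m\ge DN$, each minimizer satisfies $\mathrm{CMMD}^2>\gamma\tau$.*

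With $W_0$ the principal branch of the Lambert function,
$$\gamma_2=-4W_0\!\left(-\tfrac1{3e}\right)=0.5649\ldots,\qquad\gamma_3=\tfrac2e,\qquad\gamma_D\sim2\log D\quad(D\to\infty).$$
The bound does not depend on the number of classes, their proportions or their overlap. The tasks that approach it have one common content that occurs in many rare classes, much as normal tissue occurs alongside many kinds of lesion.

The same constant governs arbitrary data, including continuous data (proof in Appendix C).

**Theorem 2.5.** *There is a constant $C_{\tau,D}$, depending only on $\tau$ and $D$, with the following property. For every task, every dimension $m$, and every encoder $\phi$ whose loss is within $\varepsilon$ of the infimum in dimension $m$,*
$$\mathrm{CMMD}^2(\phi)\le\gamma_D\,\tau+C_{\tau,D}\,(\varepsilon+1/m)^{1/3}.$$

By Theorem 2.4(2), no smaller constant can replace $\gamma_D$ at all temperatures.

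### 2.3. Temperature and normalization

Splitting is not confined to specially built tasks (proof in Appendix D).

**Theorem 2.6.** *Fix $N\ge2$ contents, $K\ge2$ labels and $m\ge DN$. For Lebesgue-almost every joint law $\pi$, the minimizers of $\mathcal L$ satisfy both of the following.*

1. *$\mathrm{CMMD}^2=0$ for all $\tau\ge2/\log\min_u(Q_{uu}/p_u^2)$, and this threshold is finite.*
2. *As $\tau\to0$, the ratio $\mathrm{CMMD}^2/\tau$ converges to a limit $\kappa(\pi)>0$.*

The first statement supports the high-temperature conclusion of Quintana et al. The second shows that some such restriction is necessary. At low temperature, passing from the best domain-invariant encoder to the global minimizer lowers the loss and raises the CMMD.

The effect disappears if embeddings may be shorter than one.

**Proposition 2.7.** *For a finite task and any $m$ and $\tau$, every minimizer of $\mathcal L$ among maps into the closed unit ball is independent of the domain.*

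The proof is in Appendix A. The loss may prefer a short mean embedding for a content that is shared between classes. On the sphere, the only way to shorten that mean is to move the styles of the content apart.

## 3. Illustration of the results

Take two domains and two equally likely classes. A healthy case always looks normal ($u=1$). A cancer case looks normal with probability $1/2$ and otherwise shows a lesion ($u=2$). Then
$$p=\left(\tfrac34,\tfrac14\right),\qquad Q=\tfrac18\begin{pmatrix}5&1\\1&1\end{pmatrix}.$$
Let $\theta=(25-\sqrt{513})/14$. For every $m\ge3$ and every $\tau\le2.5$, each minimizer merges the two styles of the lesion and splits the two styles of the normal image, with
$$\mathrm{CMMD}^2=\tfrac54\log\!\left(1+\tfrac{2\theta}5\right)\tau\approx0.081\,\tau .$$
The squared distance between the two class means is about $0.372\,\tau$. Throughout this range of temperatures, the CMMD between two identical domains is therefore about 47% of the distance between the classes. Appendix A verifies these values.

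## 4. Conclusions

When classes overlap, exact minimization of a contrastive loss on the sphere typically fails to remove an irrelevant domain at low temperature. In large dimension the squared discrepancy that remains is at most $\gamma_D\tau$, and the constant is optimal.

These results concern the population loss, unrestricted encoders and equally likely domains. The lower bounds use finite content spaces, and we do not claim that every minimizer has positive CMMD for continuous contents. Our constant $C_{\tau,D}$ is exponential in $1/\tau$. The optimal constants for a fixed small dimension, or a fixed number of classes, remain open.

## A. Proofs of Lemma 2.3 and Proposition 2.7

We write $J=\mathbf 1\mathbf 1^\top$, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. For a matrix $M$ and index sets $A,B$, let $M(A,B)=\sum_{u\in A,v\in B}M_{uv}$.

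For any encoder on a finite task, define
$$\psi_u=\frac1D\sum_d\phi(u,d),\qquad G_{uv}=\langle\psi_u,\psi_v\rangle,\qquad\Xi_{uv}=\frac1D\sum_d\langle\phi(u,d)-\psi_u,\ \phi(v,d)-\psi_v\rangle .$$
Both matrices are positive semidefinite, and $\Xi_{uu}=1-G_{uu}$. Expanding Definition 2.2 gives
$$\mathrm{CMMD}^2=\frac{2D}{D-1}\langle Q,\Xi\rangle. \tag{2}$$

**Proof of Lemma 2.3.** Since $m\ge DN$, the Gram matrices of encoders are all the positive semidefinite matrices of order $DN$ with unit diagonal. This set is compact and convex. A function $t\mapsto\log(a+\sum_jb_je^{t_j})$ with $a,b_j>0$ is strictly convex. Hence $\mathcal L$ is strictly convex on this set and has a unique minimizer.

The loss is unchanged when the domains are permuted separately for each content. The minimizing Gram matrix is therefore invariant under these permutations, which gives the stated form. For an invariant Gram matrix, $\Xi$ is diagonal with $\Xi_{uu}=\tau s_u(D-1)/D$. Equation (2) then gives (1). ∎

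**The reduced problem.** An invariant Gram matrix is determined by $G$. Every $G\succeq0$ with $G_{uu}\le1$ occurs: add to each $\psi_u$ the vertices of a centered regular simplex of squared radius $1-G_{uu}$, placed in its own orthogonal subspace.

Put $C=(c_{uv})=\beta(J-G)$, so that $s_u=\frac D{D-1}c_{uu}$. The loss becomes
$$F(C)=\sum_up_u\log Z_u+\langle Q,C\rangle,\qquad Z_u=\sum_{v\ne u}p_ve^{-c_{uv}}+\frac{p_u}D\big(1+(D-1)e^{-s_u}\big).$$
It is to be minimized over the set of symmetric matrices
$$\mathcal C_\tau=\{C:\ c_{uu}\ge0\text{ for all }u,\ \ J-\tau C\succeq0\}.$$
The function $F$ is strictly convex and does not depend on $\tau$. Averaging the Gram matrix over the permutations shows that every encoder satisfies
$$\mathcal L(\phi)\ge F\big(\beta(J-G)\big). \tag{3}$$

Define
$$T_{uv}=\frac{p_up_ve^{-c_{uv}}}{Z_u}\ \ (u\ne v),\qquad T_{uu}=\frac{p_u^2e^{-s_u}}{Z_u},\qquad\delta_u=\frac{e^{s_u}-1}D\,T_{uu},$$
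and $\bar T=(T+T^\top)/2$. Direct computation gives
$$\nabla F=Q-\bar T,\qquad\sum_vT_{uv}=p_u-\delta_u. \tag{4}$$
On $\mathcal C_\tau$ all similarities lie in $[-1,1]$, so $Z_u\ge e^{-2\beta}$ and $T_{uv}\le e^{2\beta}p_up_v$.

Slater's condition holds at $G=I/2$. By the Karush–Kuhn–Tucker theorem, $C\in\mathcal C_\tau$ is optimal if and only if there is a vector $\nu\ge0$ such that
$$M:=\bar T-Q+\operatorname{diag}(\nu)\succeq0,\qquad MG=0,\qquad\nu_us_u=0\ \text{ for all }u. \tag{5}$$
In particular, $M_{uu}\ge0$ gives
$$T_{uu}\ge Q_{uu}\quad\text{for every split content }u. \tag{6}$$

**The example of Section 3.** The number $\theta$ solves $9(1-\theta)^2=(1+\theta)(5+2\theta)$. Take
$$e^{s_1}=1+\frac{2\theta}5,\qquad s_2=0,\qquad e^{-c_{12}}=\frac{1+\theta}{3(1-\theta)}.$$
Substitution gives
$$T=\frac18\begin{pmatrix}5&1-\theta\\1+\theta&1-\theta\end{pmatrix}.$$
Thus (5) holds with $\nu=(0,\theta/8)$ and $M=0$. The matrix $G$ is positive semidefinite when $\tau\le(2c_{12}-s_1/2)/c_{12}^2=2.57\ldots$. The configuration has three distinct points, so it fits in dimension 3. The class means differ by $(\psi_1-\psi_2)/2$, whose squared norm is $\tau(2c_{12}-s_1/2)/4$.

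**Proof of Proposition 2.7.** Replacing $\phi(u,d)$ by $\psi_u$ keeps the embeddings in the ball and leaves the positive-pair term unchanged. Two applications of Jensen's inequality give
$$\mathbb E_X\log\mathbb E_{X'}e^{\beta\langle\phi(X),\phi(X')\rangle}\ \ge\ \mathbb E_X\log\mathbb E_{U'}e^{\beta\langle\phi(X),\psi_{U'}\rangle}\ \ge\ \mathbb E_U\log\mathbb E_{U'}e^{\beta\langle\psi_U,\psi_{U'}\rangle}.$$
At a minimizer the first inequality is an equality. Hence $\phi(v,d)-\phi(v,d')$ is orthogonal to every $\phi(x)$. It lies in their span, so it is zero. ∎

## B. Proof of Theorem 2.4

### B.1. Upper bound

Let $A$ be the set of split contents, $B$ its complement, and $\delta=\sum_u\delta_u$. We have $\nu_u=0$ on $A$, and $G_{uu}=1$ and $\delta_u=0$ on $B$. We will test $M\succeq0$ on the vector $2\cdot\mathbf 1_A+\mathbf 1_B$.

First, (4) gives
$$2M(A,\mathcal U)=T(A,\mathcal U)+T(\mathcal U,A)-2\sum_{u\in A}p_u=T(B,A)-T(A,B)-2\delta. \tag{7}$$

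Next, $MG=0$ implies that the symmetric matrix $M\circ G$ has zero row sums. Therefore $(M\circ G)(B,B)=(M\circ G)(A,A)$. Since $M(A,A)\ge0$,
$$M(B,B)\le\big(M\circ(J-G)\big)(B,B)+\big(M\circ(J+G)\big)(A,A).$$
The entries of $J\pm G$ lie in $[0,2]$. Off the diagonal, $M_{uv}\le\bar T_{uv}$. The diagonal terms of the first sum vanish, and those of the second are at most $2M_{uu}=2(T_{uu}-Q_{uu})$. Hence
$$\tfrac12M(B,B)\le T(B,B)+T(A,A)-\sum_{u\in A}Q_{uu}. \tag{8}$$

The test vector gives $2M(A,\mathcal U)+\frac12M(B,B)\ge0$. Add (7) and (8), and use $T(\mathcal U,\mathcal U)=1-\delta$ and $T(A,B)\ge0$. This yields
$$\sum_{u\in A}Q_{uu}+3\delta\le1 .$$
By (6), $\delta_u\ge(e^{s_u}-1)Q_{uu}/D$ on $A$, so
$$\sum_{u\in A}Q_{uu}\,\frac{3e^{s_u}+D-3}D\le1 .$$
Since $2s\le\gamma_D(3e^s+D-3)/D$ for all $s\ge0$, Equation (1) gives $\mathrm{CMMD}^2\le\gamma_D\tau$. ∎

### B.2. Optimality of the constant

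Let $s>0$ attain the maximum defining $\gamma_D$, and put $\Lambda=3e^s+D-3$. Then $3e^s(s-1)=D-3$. The left side is increasing on $s\ge0$ and exceeds $D-3$ at $\log(D+1)$. Hence
$$e^s<D+1. \tag{9}$$
We choose a matrix $C$ first, and then build a task for which it is optimal.

**The configuration.** Take a common content $0$ and rare contents $B=\{1,\dots,n\}$, with $p_0=\alpha$ and $p_i=(1-\alpha)/n$. With $\ell=\frac12\log n$, set
$$s_0=s,\qquad s_i=0,\qquad c_{0i}=\ell,\qquad c_{ij}=\tfrac32\ell\qquad(i\ne j\in B).$$
If $w\perp\mathbf 1$, then
$$w^\top Cw=(c_{00}-\ell/2)\,w_0^2-\tfrac32\ell\sum_{i\in B}w_i^2 .$$
For large $n$ this form is negative definite. By Lemma E.1, $C\in\mathcal C_\tau$ for all small $\tau$.

**The weights.** We have $Z_i=\alpha n^{-1/2}(1+O(n^{-1/4}))$ for $i\in B$. As $n\to\infty$, uniformly for $\alpha$ in compact subsets of $(0,1)$,
$$T(B,0)\to1-\alpha,\qquad T(B,B)\to0,\qquad T(0,B)\to0,\qquad T_{00}\to\frac{\alpha D}{e^s+D-1}.$$
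So $T(B,0)-T(0,B)-2\delta_0$ converges to $1-\alpha\Lambda/(e^s+D-1)$. This limit changes sign at $\alpha_*=(e^s+D-1)/\Lambda\in(0,1)$. By the intermediate value theorem, we can choose $\alpha=\alpha_n\to\alpha_*$ such that
$$T(B,0)-T(0,B)=2\delta_0. \tag{10}$$

Define $Q=\bar T+\operatorname{diag}(\nu)$, where $\nu_0=0$ and $\nu_i=\delta_0/n$. By (4) and (10), $Q$ has row sums $p$. Conditions (5) hold with $M=0$.

**The task.** It remains to show that $Q$ comes from a task. Put $q=Q_{11}-Q_{12}>0$. The limits above give
$$Q_{00}\to\frac D\Lambda,\qquad nQ_{01}\to\frac{e^s-1}\Lambda,\qquad nq\to\frac{e^s-1}\Lambda .$$
Let $\mathbf e_u$ be the coordinate vectors, $h_i=(Q_{01}\mathbf e_0+q\,\mathbf e_i)/\sqrt q$, and $\rho=Q_{00}-nQ_{01}^2/q$. Then
$$Q=\sum_{i\in B}h_ih_i^\top+Q_{12}\mathbf 1_B\mathbf 1_B^\top+\rho\,\mathbf e_0\mathbf e_0^\top .$$
By (9), $\rho\to(D+1-e^s)/\Lambda>0$. For large $n$ we thus have $Q=HH^\top$, where $H$ has $n+2$ nonzero, nonnegative columns. The formula $\pi(u,y)=H_{uy}\sum_vH_{vy}$ defines a task with content law $p$ and matrix $Q$.

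For this task and all small $\tau$, the minimizer is $C$. By (1), $\mathrm{CMMD}^2/\tau=2Q_{00}s$. This tends to $2Ds/\Lambda=\gamma_D$ as $n\to\infty$. ∎

## C. Proof of Theorem 2.5

**Reduction to finite tasks.** By compactness, the map $u\mapsto(\phi(u,d))_d$ is a uniform limit of maps with finitely many values. Their losses and CMMDs converge to those of $\phi$. Each of them is an encoder for the finite task obtained by replacing $U$ with its level set and discarding null sets. That task has fewer encoders, so its optimal loss in dimension $m$ is no smaller than that of the original task. It therefore suffices to treat finite tasks.

Let $k^*$ be the optimal Gram matrix of Lemma 2.3, with loss $\mathcal L^*$ and matrices $G^*,\Xi^*$. Below, $T$, $M$ and $\nu$ are evaluated at this optimum, and $O(\cdot)$ hides constants that depend only on $\tau$ and $D$. By Lemma E.3,
$$\zeta:=\mathcal L(\phi)-\mathcal L^*=O(\varepsilon+1/m).$$
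Theorem 2.4 covers $\zeta=0$, and $\mathrm{CMMD}^2\le4$ always holds. We may thus assume $0<\zeta\le1$.

**Two consequences of near-optimality.** By (3), the convexity of $F$, and (5),
$$\tau\zeta\ge\langle M-\operatorname{diag}(\nu),\,G-G^*\rangle=\langle M,G\rangle+\sum_u\nu_u(1-G_{uu})\ge\sum_u\nu_u\Xi_{uu}. \tag{11}$$

Now let $\Delta=k-k^*$. Along the segment from $k^*$ to $k$, the initial derivative of $\mathcal L$ is nonnegative. The second derivative is $\beta^2$ times the mean over $X$ of the variance of $\Delta(X,\cdot)$ under a softmax law. That law has density at least $e^{-2\beta}$ with respect to the law of $X'$. Hence
$$\zeta\ge\tfrac12\beta^2e^{-2\beta}\,\mathbb E_X\operatorname{Var}_{X'}\Delta(X,X').$$
We also have
$$(\Xi-\Xi^*)_{uv}=\frac1{D^2}\sum_{d,d'}\big(D\,\mathbb 1_{d=d'}-1\big)\,\Delta\big((u,d),(v,d')\big).$$
The weights sum to zero over $d'$, so each row of $\Delta$ may be centered. The Cauchy–Schwarz inequality then gives
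$$\sigma^2:=\sum_{u,v}p_up_v(\Xi-\Xi^*)_{uv}^2\le(D-1)\,\mathbb E_X\operatorname{Var}_{X'}\Delta=O(\zeta).$$

**Heavy and light contents.** Put $\eta=\zeta^{1/3}$ and $L=\{u:p_u<\eta\}$. At most $1/\eta$ contents lie outside $L$. Since $Q_{uv}\le p_v$, each content satisfies $\sum_vQ_{uv}^2/(p_up_v)\le1$. As $\Xi^*$ is entrywise nonnegative, Cauchy–Schwarz gives
$$\sum_{(u,v)\notin L\times L}Q_{uv}\Xi_{uv}\le\langle Q,\Xi^*\rangle+\sigma\sqrt{2/\eta}.$$

The restrictions of $M$ and $\Xi$ to $L\times L$ are positive semidefinite, so their inner product is nonnegative. Use $T_{uv}\le e^{2\beta}p_up_v$, inequality (11), and the fact that $\Xi^*$ is diagonal with entries at most 1. This gives
$$\sum_{u,v\in L}Q_{uv}\Xi_{uv}\le\sum_{u,v\in L}T_{uv}\Xi_{uv}+\sum_{u\in L}\nu_u\Xi_{uu}\le e^{2\beta}(\sigma+\eta)+\tau\zeta .$$

Adding the two bounds yields $\langle Q,\Xi\rangle\le\langle Q,\Xi^*\rangle+O(\zeta^{1/3})$. Equation (2) and Theorem 2.4(1) finish the proof. ∎

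## D. Proof of Theorem 2.6

We may assume that all entries of $\pi$, and hence of $Q$, are positive.

### D.1. High temperature

If $u$ is split, then (6) gives $Q_{uu}/p_u^2\le e^{-s_u}/Z_u<e^{2/\tau}$. So no content is split at or above the stated threshold. Moreover, $Q_{uu}-p_u^2=\operatorname{Var}_Y\pi(u\mid Y)$. This is positive for all $u$ outside a null set of tasks, so the threshold is finite. ∎

### D.2. Low temperature

**Step 1: the limit exists.** Let $\mathcal C_0$ be the set of symmetric matrices that have nonnegative diagonal and are negative semidefinite on $\mathbf 1^\perp$. It contains every $\mathcal C_\tau$. Its elements are entrywise nonnegative, because $2c_{uv}\ge c_{uu}+c_{vv}$. Since $Z_u\ge p_u/D$ and $Q$ has positive entries, $F$ has compact sublevel sets on $\mathcal C_0$. It therefore has a unique minimizer $C^0$ there.

By Lemma E.1, for each $t>0$ the matrix $C^0+t(J-I)$ lies in $\mathcal C_\tau$ for all small $\tau$. The minimum of $F$ on $\mathcal C_\tau$ thus tends to $F(C^0)$, and the minimizers tend to $C^0$. By (1),
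$$\mathrm{CMMD}^2/\tau\to\kappa(\pi)=2\sum_uQ_{uu}s^0_u .$$

**Step 2: consequences of $\kappa(\pi)=0$.** In this case $C^0$ has zero diagonal. By Lemma E.2, $c^0_{uv}=\|z_u-z_v\|^2$ for points $z_u$ that affinely span some $\mathbb R^r$. From now on, $T$ and $Z_u$ are evaluated at $C^0$.

Adding a positive multiple of $\mathbf e_u\mathbf 1^\top+\mathbf 1\mathbf e_u^\top$ keeps $C^0$ in $\mathcal C_0$. By (4) and optimality, $T(\mathcal U,u)\le p_u$. This reads
$$\sum_v\frac{p_ve^{-c^0_{uv}}}{Z_v}\le1=\sum_v\frac{p_ve^{-c^0_{uv}}}{Z_u}.$$
Choosing $u$ with the largest $Z_u$ shows that all the $Z_v$ are equal. Hence $T$ is symmetric, and $(Q-T)\mathbf 1=0$.

Moving the points $z_u$ also keeps the matrix in $\mathcal C_0$. Therefore $\sum_v(Q-T)_{uv}(z_u-z_v)=0$ for each $u$. If $\Psi$ is the $N\times(r+1)$ matrix with rows $(1,z_u^\top)$, we obtain
$$Q\Psi=T\Psi. \tag{12}$$

If $r=0$, then $T=pp^\top$. Optimality in the direction $c_{uv}=(w_u-w_v)^2$ gives $\operatorname{Var}\,\mathbb E[w_U\mid Y]=w^\top(Q-pp^\top)w\le0$ for every $w$. Then $U$ and $Y$ are independent, which defines a null set of tasks.

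**Step 3: a dimension count for $r\ge1$.** Fix $r$ and the partition of $\mathcal U$ into the $n$ groups on which $z_u$ takes its distinct values. Also fix $r+1$ groups whose points are affinely independent. There are finitely many such choices.

Let $H_{uy}=\pi(u,y)/\sqrt{\pi(y)}$. Then $Q=HH^\top$ and $\pi(u,y)=H_{uy}\sum_vH_{vy}$. We show that $H$ is a smooth function of four sets of parameters.

- *The points.* By an isometry, put one of the chosen $r+1$ points at the origin and the others in triangular position. This leaves $nr-r(r+1)/2$ parameters.
- *The content law.* The Gaussian kernel matrix $\Gamma$ of the $n$ distinct points is positive definite. Since $Z_u$ is constant, the vector of group masses is $\Gamma^{-1}\mathbf 1/(\mathbf 1^\top\Gamma^{-1}\mathbf 1)$. This leaves $N-n$ parameters for $p$. The points and $p$ determine $T$ and $\Sigma=\Psi^\top T\Psi$. The matrix $\Sigma$ is positive definite, because the columns of $\Psi$ are independent and constant on groups.
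- *A frame.* By (12), the $K\times(r+1)$ matrix $V=H^\top\Psi\Sigma^{-1/2}$ has orthonormal columns. Such matrices form a manifold of dimension $K(r+1)-(r+1)(r+2)/2$.
- *A remainder.* The matrix $R=H(I-VV^\top)$ satisfies $RV=0$ and $\Psi^\top R=0$. It lies in a linear space of dimension $(N-r-1)(K-r-1)$ that depends smoothly on the previous parameters.

By (12) again, $H=T\Psi\Sigma^{-1/2}V^\top+R$. The four dimensions add up to
$$NK-n-(N-n)r\le NK-N\le NK-2 .$$
So these tasks lie in finitely many smooth images of manifolds of dimension at most $NK-2$. The simplex of tasks has dimension $NK-1$, so they form a null set. ∎

## E. Useful lemmas

The first two statements are classical.

**Lemma E.1 (Finsler).** *If a symmetric matrix $C$ is negative definite on $\mathbf 1^\perp$, then $J-\tau C$ is positive definite for all sufficiently small $\tau>0$.*

**Lemma E.2 (Schoenberg).** *A symmetric matrix with zero diagonal is negative semidefinite on $\mathbf 1^\perp$ if and only if it is the matrix of squared distances of points in a Euclidean space.*

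The last one is a standard Gaussian projection argument, in the manner of Johnson and Lindenstrauss.

**Lemma E.3.** *For a finite task, the optimal loss in dimension $m$ is at most $\mathcal L^*+(22\beta+6\beta^2e^{2\beta})/m$, where $\mathcal L^*$ is the optimal loss in dimension $DN$.*

*Proof.* Let $P$ be an $m\times DN$ matrix with independent $\mathcal N(0,1/m)$ entries. Replace each optimal embedding $z$ by $Pz/\|Pz\|$. Fix two embeddings $z,z'$, with old similarity $k$ and new similarity $\tilde k$. Put $a=\|Pz\|$ and $a'=\|Pz'\|$.

The variable $\tilde kaa'=\langle Pz,Pz'\rangle$ has mean $k$ and variance at most $2/m$. Since $\mathbb E(a^2-1)^2=2/m$ and $aa'$ lies between $a^2$ and $a'^2$,
$$\mathbb E(1-aa')^2\le\frac4m,\qquad0\le\mathbb E(1-aa')=\tfrac12\mathbb E(a-a')^2\le\frac4m .$$
From $\tilde k-k=(\tilde kaa'-k)+\tilde k(1-aa')$ we get $\mathbb E(\tilde k-k)^2\le(2+\sqrt2)^2/m\le12/m$. The same identity gives
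$$|\mathbb E(\tilde k-k)|=\big|k\,\mathbb E(1-aa')+\mathbb E[(\tilde k-k)(1-aa')]\big|\le\frac{11}m .$$

Now apply Taylor's formula to $\mathcal L$. Its gradient is $\beta$ times a difference of two probability laws on pairs, so the linear term has mean at most $22\beta/m$. The softmax densities are at most $e^{2\beta}$, so the remainder has mean at most $6\beta^2e^{2\beta}/m$. Some realization of $P$ does at least as well as the mean. ∎
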